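# NEARLY SHARP COMPLEXITY BOUNDS FOR CONVEX MINIMIZATION IN TERMS OF THE HESSIAN EIGENVALUES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $F$ be a twice continuously differentiable convex function on $E^n$ whose Hessian has, at every point, $i$th largest eigenvalue at most $\ell_i$. Put $\ell_i=0$ for $i>n$. Nothing is assumed about eigenvectors or third derivatives. A deterministic method starts within distance $D$ of a minimizer and must minimize $F$ to within $t$. The least worst-case number of function and gradient evaluations is shown to be
$$\min_{i\ge1}\ i\sqrt{1+\ell_iD^2/t},$$
up to powers of $\ln(2+\ell_1D^2/t)$, for every dimension and every sequence of bounds. Arithmetic between evaluations is not counted.

The upper bound is applied to the logarithmic method of centers for smooth concave programs with a strongly concave objective. Under boundedness and strict feasibility assumptions, and with a nonvanishing objective gradient, a subroutine which sees only a smooth extension of the distance function needs $O(\ln^4(1/t))$ evaluations in all, independently of $n$.

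## 1. INTRODUCTION

Suppose a concave function $f$ is to be maximized over the points of $E^n$ at which the concave functions $g_1,\dots,g_m$ are nonnegative. Huard's method of centers [6] replaces this problem by a sequence of unconstrained ones. In the version studied by Mifflin [13], a weight $\beta>0$ and a tolerance $\varepsilon$ are fixed. From a strictly feasible point $x^{k-1}$ one forms the distance function

$$d^k(x)=\ln\big(f(x)-f(x^{k-1})\big)+\beta\sum_{i=1}^m\ln g_i(x),\tag{1.1}$$

and a subroutine finds a point $x^k$ of its domain with $\|\nabla d^k(x^k)\|\le\varepsilon$.

Mifflin proved that $f(x^k)$ converges linearly. His bound on the number of steepest ascent steps in subproblem $k$, however, grows exponentially with $k$, because the Hessian of $d^k$ does. The ill-conditioning has a special form, described for barrier and penalty functions by Murray [14]: the fastest growing part of the Hessian has rank at most $m+1$, however large $n$ is. This raises the question of what a few large eigenvalues must cost a general purpose subroutine.

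The question is treated here for arbitrary eigenvalue bounds. Let $\ell_1\ge\dots\ge\ell_n\ge0$, let $\ell_i=0$ for $i>n$, and let $\lambda_i$ denote the $i$th largest eigenvalue. The class of interest consists of the twice continuously differentiable convex functions with

$$\lambda_i(\nabla^2F(x))\le\ell_i\qquad\text{for all }x\in E^n\text{ and }i=1,\dots,n\tag{1.2}$$

which have a minimizer within distance $D$ of a given point. An *evaluation* returns $F(x)$ and $\nabla F(x)$. Let $\mathcal N$ be the least number of evaluations with which some deterministic method minimizes every function of the class to within $t$, and let

$$K=\min_{i\ge1}\ i\sqrt{1+\ell_iD^2/t}.\tag{1.3}$$

The main result is

$$\left\lfloor\frac{K}{70\sqrt{\ln K}}\right\rfloor\ \le\ \mathcal N\ \le\ C\,K\,\ln^2\!\left(2+\frac{\ell_1D^2}{t}\right),\tag{1.4}$$

where the left inequality assumes $K\ge3$. Throughout, $C$ denotes an absolute constant whose value may change from line to line.

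Two terms of (1.3) are classical. The term $i=1$ corresponds to Nesterov's accelerated method [16], and the term $i=n+1$ to the center of gravity method of Levin [8] and Newman [17]. Lower bounds for these two regimes go back to Nemirovski and Yudin [15]. The upper bound in (1.4) attains all the intermediate terms, and the lower bound shows that (1.2) allows essentially nothing more.

For quadratic functions the conjugate gradient method removes each large eigenvalue in one step [1]. It therefore needs $O(\min_i[\,i+\sqrt{\ell_iD^2/t}\,])$ evaluations. By (1.4), this sum becomes a product for general convex functions. With $\kappa=\ell D^2/t\ge1$ and $n$ sufficiently large, two examples are as follows.

| Eigenvalue bounds | Quadratics (upper bound) | Convex functions (up to logarithms) |
|---|---|---|
| $s\ge1$ of them equal to $L\ge s^2\ell$, the rest equal to $\ell$ | $s+\sqrt\kappa$ | $s\sqrt\kappa$ |
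| $\ell_i=\ell\, i^{-\alpha}$, with $\alpha>0$ fixed | $\kappa^{1/(\alpha+2)}$ | $\kappa^{1/\max(\alpha,2)}$ |

In the first example $L$ enters only through a logarithm. In the second, decay of the eigenvalues improves the exponent of the accelerated method exactly when $\alpha>2$.

Earlier results beyond quadratics use further structure. Luenberger [12] obtained an asymptotic rate independent of the penalty parameter from short cycles of conjugate gradient steps. Kelner, Marsden, Sharan, Sidford, Valiant and Yuan [7] asked whether the behavior of conjugate gradients on clustered spectra has a nonquadratic analogue. They gave nearly sharp bounds for sums of functions on fixed orthogonal subspaces. Doikov, Stich and Jaggi [4] and Liu, Zhao, Xu, Yue and Fang [10] exploit decay of the spectrum when the variation of the Hessian is controlled. Lin and Zhang [9] treat functions made of finitely many smooth pieces. Davis, Drusvyatskiy and Jiang [3] prove nearly linear local convergence under fourth-order growth. No bound that is both independent of $n$ and polylogarithmic in $\ell_1$ appears to have been known under (1.2) alone.

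Section 2 defines a cutting plane procedure whose centers are taken with respect to a Gaussian weight. A change of variables shows that its cost is governed by a determinant of the Hessian, which does not involve the eigenvectors. In Section 3 the procedure is placed inside an accelerated proximal iteration of the kind introduced by Güler [5], and the upper bound follows. Centers and acceleration were combined earlier, without spectral bounds, by Bubeck and Lee [2].

In Section 4 the lower bound is derived from a chain of nested, nearly logarithmic functions whose Hessian eigenvalues decay like $i^{-2}$ everywhere. It holds even if Hessians are supplied. In high dimension it also holds for randomized methods confined to a ball. Section 5 adds quadratic growth or strong convexity, and Section 6 returns to the subproblems (1.1).

## 2. DEFINITION AND PROPERTIES OF A CENTERING PROCEDURE

In Sections 2 and 3 it is assumed that

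(2.1) $F$ is convex and twice continuously differentiable on $E^n$ and satisfies (1.2).

Two known facts will be used.

(2.2) If a function of $(u,y)$ is log-concave, its integral over $u$ is a log-concave function of $y$ (Prékopa [19]).

(2.3) Under a log-concave probability density, every closed half-space containing the mean has probability at least $1/e$ (Grünbaum's inequality in the form given in [11]).

Fix an integer $s\ge1$ and a number $\rho>0$ with $\rho\ge18\ell_s$. Define

$$N=\lceil18(s-1)\ln(1+\ell_1/\rho)\rceil+15,\qquad J=(s-1)\ln(1+\ell_1/\rho)+\frac{N+2}{18}.$$

Since $\ln(1+\ell_i/\rho)\le1/18$ for $i\ge s$, these numbers satisfy

$$\sum_{i=1}^{N+2}\ln(1+\ell_i/\rho)\le J\qquad\text{and}\qquad N>9J+6.\tag{2.4}$$

For $y\in E^n$ and an affine function $a$, let

$$\phi_y(x)=F(x)+\frac\rho2\|x-y\|^2,\qquad b_y(a)=a(y)-\frac{\|\nabla a\|^2}{2\rho}.$$

The number $b_y(a)$ is the minimum of $a(x)+\frac\rho2\|x-y\|^2$, so it bounds $\phi_y$ from below when $a\le F$. A *pair* $(x,a)$ consists of a point and an affine function $a\le F$. Its *gap* at $y$ is $\phi_y(x)-b_y(a)$.

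A *model* is a maximum $h$ of at most $N+1$ affine functions, each lying below $F$. Given $\tau>0$, let $G_y$ be the normal density with mean $y$ and covariance $(\tau/\rho)I$. Define

$$\Theta(y)=-\tau\ln\int e^{-h(u)/\tau}G_y(u)\,du.\tag{2.5}$$

This is a familiar smoothing of the proximal value of $h$; see [18]. If $h$ is a single affine function $a$, the Gaussian integral gives $\Theta(y)=b_y(a)$. The *center* $\bar x$ of the model at $y$ is the mean of the probability density

$$Q(u)=e^{(\Theta(y)-h(u))/\tau}G_y(u).$$

The first lemma is where the eigenvalue bounds enter. When all the Hessians lie below one fixed matrix, an inequality of this kind is known from Seeger, Kakade and Foster [20]. Changing variables by the gradient map removes the need for such a matrix.

**Lemma 2.1:** For every model and all $x,y\in E^n$,
$$\Theta(y)\le\phi_y(x)+\tau J.$$

**Proof:** Let $W$ be the subspace spanned by $x-y$ and the gradients of the pieces of $h$. Its dimension $d$ is at most $N+2$. If $d=0$, then $h$ is constant and the result is immediate.

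Otherwise put $\varphi(w)=\phi_y(y+w)$ for $w\in W$. The model is constant in directions orthogonal to $W$, so these directions integrate out of (2.5). Since $h\le F$,

$$e^{-\Theta(y)/\tau}\ \ge\ \Big(\frac{\rho}{2\pi\tau}\Big)^{d/2}\int_We^{-\varphi(w)/\tau}\,dw.\tag{2.6}$$

The Hessian of $\varphi$ on $W$ is at least $\rho I$. Hence $w\mapsto q=\nabla\varphi(w)/\rho$, with the gradient taken in $W$, is a continuously differentiable bijection of $W$. Its Jacobian is $\det(I+H/\rho)$, where $H$ is the compression of $\nabla^2F(y+w)$ to $W$. By interlacing, $\lambda_i(H)\le\ell_i$. Thus the Jacobian lies between $1$ and $e^J$, by (2.4).

Strong convexity also gives

$$\varphi(w)\le\min_W\varphi+\frac{\|\nabla\varphi(w)\|^2}{2\rho}\le\phi_y(x)+\frac\rho2\|q\|^2,$$

where the second inequality uses $x-y\in W$. The right side of (2.6) is therefore at least

$$e^{-\phi_y(x)/\tau-J}\Big(\frac{\rho}{2\pi\tau}\Big)^{d/2}\int_We^{-\rho\|q\|^2/(2\tau)}\,dq=e^{-\phi_y(x)/\tau-J}.\quad||$$

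Because Lemma 2.1 holds for every $y$, a tangent plane of $\Theta$ yields an affine function below $F$.

**Lemma 2.2:** Let $p=\rho(y-\bar x)$ and

$$\bar a(x)=\Theta(y)-\tau J+p\cdot(x-y)+\frac{\|p\|^2}{2\rho}.\tag{2.7}$$

Then $\bar a\le F$ and $b_y(\bar a)=\Theta(y)-\tau J$.

**Proof:** By (2.2), $\Theta$ is convex. Differentiating (2.5) gives $\nabla\Theta(y)=p$. For any $x$, let $y'=x+p/\rho$. Convexity and Lemma 2.1 at $y'$ give

$$\Theta(y)+p\cdot(x-y)+\frac{\|p\|^2}{\rho}\ \le\ \Theta(y')\ \le\ F(x)+\frac{\|p\|^2}{2\rho}+\tau J.$$

This is $\bar a(x)\le F(x)$. The second statement follows from the definition of $b_y$. ||

The next lemma shows that an evaluation at the center either finds a good point or raises $\Theta(y)$ by a fixed amount.

**Lemma 2.3:** Suppose $\phi_y(\bar x)>\Theta(y)+\tau$. If $h$ is replaced by

$$\max\{h(u),\ F(\bar x)+\nabla F(\bar x)\cdot(u-\bar x)\},\tag{2.8}$$

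then $\Theta(y)$ increases by at least $\tau/3$.

**Proof:** Let $\bar h=\int hQ$. The function $\ln(G_y/G_{\bar x})$ is affine, so its mean under $Q$ is its value at $\bar x$. Since relative entropy is nonnegative,

$$0\le\tau\int Q\ln\frac{Q}{G_{\bar x}}=\Theta(y)-\bar h-\frac\rho2\|\bar x-y\|^2.$$

With the hypothesis, this gives $F(\bar x)>\bar h+\tau$.

Give the convex set $\{(u,z)\mid z\ge h(u)\}$ the log-concave density $e^{-z/\tau}G_y(u)$. Integration over $z$ shows that the total mass is $\tau e^{-\Theta(y)/\tau}$ and that the mean is $(\bar x,\bar h+\tau)$. This mean lies in the half-space
$$z\le F(\bar x)+\nabla F(\bar x)\cdot(u-\bar x).$$
The replacement (2.8) removes this half-space, apart from its boundary. By (2.3) the mass is multiplied by at most $1-1/e$, and $-\ln(1-1/e)>1/3$. ||

**Centering Procedure:** The input is a point $y$ and a pair $(x,a)$ with gap $\Gamma>0$ at $y$. Set $\tau=\Gamma/(2J+2)$ and $h=a$, and repeat the following steps.

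1. Compute the center $\bar x$ of $h$ at $y$, and evaluate $F$ and $\nabla F$ there.
2. If $\phi_y(\bar x)\le\Theta(y)+\tau$, return $(\bar x,\bar a)$, with $\bar a$ given by (2.7).
3. Otherwise replace $h$ by (2.8).

**Lemma 2.4:** After at most $N$ evaluations the procedure returns a pair whose gap at $y$ is at most $\Gamma/2$.

**Proof:** Initially $\Theta(y)=b_y(a)$. Suppose the first $N$ tests fail. Then $h$ has at most $N+1$ pieces, and Lemmas 2.3 and 2.1 give

$$b_y(a)+\frac{N\tau}3\le\Theta(y)\le\phi_y(x)+\tau J=b_y(a)+\Gamma+\tau J.$$

Hence $N\le3\Gamma/\tau+3J=9J+6$, contrary to (2.4). When the test succeeds, Lemma 2.2 shows that $(\bar x,\bar a)$ is a pair with gap at most $\tau+\tau J=\Gamma/2$. ||

All the integrals reduce to the span of the gradients of the pieces of $h$. They therefore have dimension at most $N+1$, whatever $n$ may be. As in the classical center of gravity method, they are taken to be computed exactly. The cost of approximating them is not studied here.

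## 3. UPPER BOUNDS REQUIRING CONVEXITY

In addition to (2.1), assume that

(3.1) $F$ has a minimizer $x^*$ with $\|z_0-x^*\|\le D$, where $z_0$ and $D>0$ are given.

Write $F^*=F(x^*)$. Given $t>0$, let $s$ attain the minimum in (1.3), and put

$$\rho=18\Big(\ell_s+\frac t{D^2}\Big),\qquad T=\big\lceil2D\sqrt{\rho/t}\,\big\rceil,\qquad\eta=\frac{\rho D^2}{2T^3},\qquad\Lambda=\ln\Big(2+\frac{\ell_1D^2}t\Big).$$

**Algorithm:** Set $v_0=z_0$. For $j=0,1,\dots,T-1$ carry out the following steps, and then output $z_T$.

1. Set $\theta_j=2/(j+2)$ and $y_j=(1-\theta_j)z_j+\theta_jv_j$.
2. Evaluate at $y_j$, and form the pair consisting of $y_j$ and the tangent plane of $F$ there.
3. While the gap at $y_j$ exceeds $\eta$, replace the pair by the output of the centering procedure. Call the final pair $(z_{j+1},a_j)$.
4. Set $v_{j+1}=v_j-\nabla a_j/(\rho\theta_j)$.

The following lemma is the usual estimate for accelerated methods, with the gaps carried along.

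**Lemma 3.1:** $F(z_T)-F^*\le t$, and $\|y_j-x^*\|\le2TD$ for $j=0,\dots,T-1$.

**Proof:** Let $e_j=F(z_j)-F^*$ and $p_j=\nabla a_j$. Since $a_j$ is affine and lies below $F$,

$$a_j(y_j)\le(1-\theta_j)F(z_j)+\theta_jF^*+\theta_j\,p_j\cdot(v_j-x^*).$$

By step 4,

$$\theta_j\,p_j\cdot(v_j-x^*)-\frac{\|p_j\|^2}{2\rho}=\frac{\rho\theta_j^2}2\big(\|v_j-x^*\|^2-\|v_{j+1}-x^*\|^2\big).$$

Insert these relations in $\phi_{y_j}(z_{j+1})\le b_{y_j}(a_j)+\eta$ and divide by $\theta_j^2\le1$. This gives

$$\frac{e_{j+1}}{\theta_j^2}+\frac\rho2\|v_{j+1}-x^*\|^2+\frac\rho2\|z_{j+1}-y_j\|^2\le\frac{(1-\theta_j)e_j}{\theta_j^2}+\frac\rho2\|v_j-x^*\|^2+\frac\eta{\theta_j^2}.$$

Now $\theta_0=1$, $(1-\theta_j)/\theta_j^2\le1/\theta_{j-1}^2$ for $j\ge1$, and $1/\theta_j\le T$ for $j<T$. Summation yields, for $1\le j\le T$,

$$\frac{e_j}{\theta_{j-1}^2}+\frac\rho2\|v_j-x^*\|^2+\frac\rho2\|z_j-y_{j-1}\|^2\le\frac\rho2D^2+\eta T^3=\rho D^2.$$

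Thus $e_T\le4\rho D^2/(T+1)^2\le t$. Also $\|v_j-x^*\|\le2D$ and $\|z_j-y_{j-1}\|\le2D$. Induction on $j$ then gives $\|y_j-x^*\|\le2(j+1)D$. ||

Lemmas 2.4 and 3.1 together give the right side of (1.4).

**Theorem 3.2:** Under (2.1) and (3.1), the algorithm finds a point with $F-F^*\le t$ in at most $CK\Lambda^2$ evaluations.

**Proof:** The gradient of $F$ has Lipschitz constant $\ell_1$. By Lemma 3.1, the gap of the pair in step 2 is

$$\frac{\|\nabla F(y_j)\|^2}{2\rho}\le\frac{2\ell_1^2T^2D^2}{\rho}=4T^5\Big(\frac{\ell_1}\rho\Big)^2\eta.$$

Here $1+\ell_1/\rho\le e^\Lambda$ and $T\le10\sqrt{1+\ell_sD^2/t}\le10e^{\Lambda/2}$. By Lemma 2.4, step 3 makes at most $C\Lambda$ calls, each using at most $N\le Cs\Lambda$ evaluations. The total is at most $CsT\Lambda^2$, and $sT\le10K$. ||

At the price of two more logarithms, the bounds after the first need not be known.

**Corollary 3.3:** There is a deterministic method, given only $z_0$, $D$, $t$ and $\ell_1$, with the following property. For any bounds $\ell_2,\dots,\ell_n$ for which (2.1) and (3.1) hold, one of its first $CK\Lambda^4$ evaluation points satisfies $F-F^*\le t$.

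**Proof:** For each pair of integers $0\le i,j\le\lceil\log_2(1+\ell_1D^2/t)\rceil$, form trial bounds equal to $\ell_1$ at indices below $2^i$ and to $\min\{\ell_1,2^jt/D^2\}$ at the remaining indices up to $n$. Run the algorithm for all these trials, allowing each one evaluation in turn. Its formulas remain meaningful when the trial bounds are false.

There are at most $C\Lambda^2$ trials. Since $s\le K\le\sqrt{1+\ell_1D^2/t}$, one of them has
$$s\le2^i<2s\qquad\text{and}\qquad1+\ell_sD^2/t\le2^j<2(1+\ell_sD^2/t).$$
Its bounds are valid, and its value of (1.3) is at most $4K$. Theorem 3.2 applies to this trial, whose output is an evaluated point. ||

## 4. LOWER BOUNDS

In this section an evaluation may return $\nabla^2F(x)$ as well as $F(x)$ and $\nabla F(x)$. Following Nemirovski and Yudin [15], a function is constructed which reveals one coordinate per evaluation. The usual quadratic example [16] has a fixed fraction of its eigenvalues comparable to the largest. The function below is nearly as hard, although its eigenvalues decay like $i^{-2}$ at every point.

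Fix an integer $M\ge1$. Define $\sigma$ by $\sigma(0)=0$ and

$$\sigma'(u)=\begin{cases}0&\text{for }u\le-M,\\ (1-u^2/M^2)^2\,(1+u^2)^{-1/2}&\text{for }-M\le u\le0,\\ 1&\text{for }u\ge0.\end{cases}$$

Put $B=1-\sigma(-M)$.

**Lemma 4.1:** The function $\sigma$ is twice continuously differentiable, and

$$0\le\sigma'\le1,\qquad0\le\sigma''\le(\sigma'+2/M)^2,\qquad1\le B\le1+\ln(2M+1).$$

**Proof:** For $-M\le u\le0$ let $q=(1+u^2)^{-1/2}$, so that $|u|q\le1$. Then

$$\sigma''=|u|q^2\sigma'+\frac{4|u|q}{M^2}\Big(1-\frac{u^2}{M^2}\Big).$$

This is nonnegative, vanishes at both ends of the interval, and is at most $q\sigma'+4/M^2$. Moreover $q-\sigma'\le2u^2q/M^2\le2/M$, which gives the bound on $\sigma''$. Finally,
$$0\le B-1\le\int_{-M}^0q\,du\le\ln(2M+1).\quad||$$

For $x\in E^M$ define $V_{M+1}=0$ and

$$V_j(x)=V_{j+1}(x)-1+\sigma\big(x_j+1-V_{j+1}(x)\big)\qquad\text{for }j=M,\dots,1.\tag{4.1}$$

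Let $V=V_1$. The next lemma rests on a simple balance. A link of the chain can have large curvature only where $\sigma'$ is large, and there it damps all the later links.

**Lemma 4.2:** $V$ is convex and twice continuously differentiable, and
$$\lambda_i(\nabla^2V(x))\le32/i^2\qquad\text{for all }x\text{ and }i=1,\dots,M.$$

**Proof:** Let $h_j$ and $c_j$ be the values of $\sigma'$ and $\sigma''$ at the argument in (4.1), and let $e_j$ be the $j$th unit vector. Then

$$\nabla V_j=h_je_j+(1-h_j)\nabla V_{j+1}.$$

By induction, $\nabla V_j$ has norm at most $1$ and involves only the coordinates $j,\dots,M$. Hence $w_j=e_j-\nabla V_{j+1}$ has $\|w_j\|\le\sqrt2$. A second differentiation gives
$$\nabla^2V_j=(1-h_j)\nabla^2V_{j+1}+c_jw_jw_j^T.$$
With $P_j=\prod_{i<j}(1-h_i)$, it follows that

$$\nabla^2V=\sum_{j=1}^MP_jc_j\,w_jw_j^T=AA^T,$$

where $A$ has columns $\sqrt{P_jc_j}\,w_j$. In particular $V$ is convex.

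The singular values of $A$ are the numbers $\sqrt{\lambda_i(\nabla^2V)}$. Their sum is a matrix norm, so it is at most the sum of the lengths of the columns. Also,
$$\sqrt{P_j}-\sqrt{P_{j+1}}=\sqrt{P_j}\big(1-\sqrt{1-h_j}\big)\ge\tfrac12\sqrt{P_j}\,h_j,$$
so that $\sum_j\sqrt{P_j}\,h_j\le2$. By Lemma 4.1,

$$\sum_{i=1}^M\sqrt{\lambda_i}\ \le\ \sqrt2\sum_{j=1}^M\sqrt{P_j}\,\Big(h_j+\frac2M\Big)\ \le\ 4\sqrt2.$$

The result follows because $i\sqrt{\lambda_i}$ is at most the left side. ||

The following lemma locates a minimizer and shows that the coordinates must be found in order.

**Lemma 4.3:**

(a) The minimum of $V$ is $-MB$, and it is attained at a point of norm at most $2M^{3/2}B$.

(b) Let $1\le k\le M$. If $|x_i|\le1/2$ for all $i\ge k$, then $V_k(x)=x_k$ and $V(x)\ge-\tfrac12-(k-1)B$.

**Proof:** Since $\sigma\ge1-B$, relation (4.1) gives $V_j\ge V_{j+1}-B$. Equality holds when the argument of $\sigma$ is at most $-M$. If every $x_j$ equals $-M(B+1)$, each argument is at most
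$$-M(B+1)+1+(M-1)B\le-M.$$
This proves (a), since $B+1\le2B$.

For (b), note that $V_j=x_j$ whenever $x_j+1-V_{j+1}\ge0$. By downward induction this holds for $j=M,\dots,k$. The inequality $V_j\ge V_{j+1}-B$ for $j<k$ completes the proof. ||

Scaling and rotating $V$ now gives the left side of (1.4).

**Theorem 4.4:** Suppose $K\ge3$, and let $R$ be an integer with $1\le R\le K/(70\sqrt{\ln K})$. For every deterministic method using at most $R$ evaluations, there is a function satisfying (2.1) and (3.1) for which the output has $F-F^*\ge2t$.

**Proof:** Take $z_0=0$ and $M=2R+1\le3R$. By Lemma 4.1, $B\le\ln(3eM)\le\ln K$, and therefore

$$513M^2B\le K^2.\tag{4.2}$$

Let $\omega=D/(2M^{3/2}B)$. For orthonormal vectors $u_1,\dots,u_M$ in $E^n$ define

$$F(x)=\frac{4t}{MB}\,V\Big(\frac{u_1\cdot x}\omega,\dots,\frac{u_M\cdot x}\omega\Big).\tag{4.3}$$

Lemma 4.3(a) gives (3.1). The Hessian has rank at most $M$. For $i\le M$, Lemma 4.2, (4.2) and (1.3) give

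$$\lambda_i(\nabla^2F)\le\frac t{D^2}\cdot\frac{512M^2B}{i^2}\le\frac t{D^2}\cdot\frac{K^2-i^2}{i^2}\le\ell_i.$$

Thus (2.1) holds.

Let $F_k$ be the function obtained from (4.3) when $V_k$ is replaced by the $k$th coordinate in the recursion (4.1). It depends only on $u_1,\dots,u_k$. By Lemma 4.3(b), $F$ agrees with $F_k$ near any point $\xi_k$ such that

$$|u_i\cdot\xi_k|<\omega/2\qquad\text{for all }i\ge k.\tag{4.4}$$

It may be assumed that the method makes exactly $R$ evaluations, at points $\xi_1,\dots,\xi_R$, and outputs $\xi_{R+1}$. When $\xi_k$ is presented, choose $u_k$ orthogonal to $\xi_1,\dots,\xi_k$ and $u_1,\dots,u_{k-1}$, and answer according to $F_k$. Choose $u_{R+1},\dots,u_M$ orthogonal to all the $\xi_k$ and to the earlier $u_i$. There is room for these choices, because $K\le n+1$ implies $M+R+1\le5R\le n$.

Now (4.4) holds for $k=1,\dots,R+1$, so all the answers are correct for $F$. By Lemma 4.3 and $B\ge1$,

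$$F(\xi_{R+1})-F^*\ge\frac{4t}{MB}\Big(MB-RB-\frac12\Big)\ge2t.\quad||$$

A random rotation, as in Woodworth and Srebro [21], extends the bound to randomized methods.

**Theorem 4.5:** Let $K$ and $R$ be as in Theorem 4.4, let $r\ge1$, and suppose $n\ge r^2K^5$. Consider a randomized method using at most $R$ evaluations, whose evaluation points and output lie within distance $rD$ of $z_0$. For some function satisfying (2.1) and (3.1), its output has $F-F^*\ge2t$ with probability at least $1/2$.

**Proof:** Draw the orthonormal system in (4.3) uniformly at random, and answer the $k$th evaluation according to $F_k$. Then $\xi_k$ is determined by $u_1,\dots,u_{k-1}$ and the random choices of the method. Given these, each $u_i$ with $i\ge k$ is uniform on the unit sphere of a subspace of dimension at least $n/2$. The mean of $(u_i\cdot\xi_k)^2$ is therefore at most $2r^2D^2/n$.

There are at most $M^2$ pairs $(i,k)$. By Chebyshev's inequality and (4.2), the probability that (4.4) fails for some $k\le R+1$ is at most

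$$M^2\cdot\frac{8r^2D^2}{n\omega^2}=\frac{32r^2M^5B^2}{n}<\frac12.$$

Otherwise the run coincides with the true run on $F$, and the last inequality in the proof of Theorem 4.4 applies. By averaging, some fixed orthonormal system has the stated property. ||

## 5. RESULTS REQUIRING QUADRATIC GROWTH OR STRONG CONVEXITY

For $\nu>0$ define
$$K_\nu=\min_{i\ge1}\ i\sqrt{1+\ell_i/\nu}.$$
Restarting the algorithm gives linear convergence under a growth condition.

**Corollary 5.1:** Assume (2.1), (3.1) and, for a given $\nu>0$,

$$F(x)-F^*\ge\frac\nu2\|x-x^*\|^2\qquad\text{whenever }\|x-x^*\|\le D.\tag{5.1}$$

Then a point within distance $\zeta>0$ of $x^*$ can be found with at most
$$CK_\nu\ln^2(2+\ell_1/\nu)\,\ln(2+D/\zeta)$$
evaluations.

**Proof:** Apply Theorem 3.2 with $t=\nu D^2/8$, for which $K\le3K_\nu$. Suppose the output were farther than $D/2$ from $x^*$. By (5.1), the segment joining it to $x^*$ would contain a point with $F-F^*>t$, contrary to convexity. The distance bound is thus halved, and the step may be repeated. ||

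The factor $K_\nu$ is also necessary, apart from logarithms, for strongly convex functions.

**Corollary 5.2:** Suppose $K_\nu\ge3$, and let $R$ be an integer with $1\le R\le K_\nu/(70\sqrt{\ln K_\nu})$. No deterministic method using $R$ evaluations minimizes to within $\nu D^2/2$ every twice continuously differentiable function which has $\nu\le\lambda_i\le\nu+\ell_i$ everywhere and a minimizer within $D$ of $z_0$.

**Proof:** For $F$ satisfying (2.1) and (3.1), apply such a method to $F(x)+\frac\nu2\|x-z_0\|^2$. The minimizer of this function is no farther from $z_0$ than $x^*$ is, and its minimum is at most $F^*+\nu D^2/2$. The output would have $F-F^*\le\nu D^2$, contrary to Theorem 4.4 with $t=\nu D^2$. ||

## 6. SUBPROBLEM CONVERGENCE FOR THE METHOD OF CENTERS

Return to (1.1) with $\varepsilon>0$. The following conditions are assumed.

(6.1) $f,g_1,\dots,g_m$ are concave and twice continuously differentiable on $E^n$. Their gradients have norm at most $\Delta$ and their Hessians have norm at most $\mu$.

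(6.2) $x^0$ is strictly feasible. The set $S^1$ of feasible points with $f(x)\ge f(x^0)$ has finite diameter $\gamma$, and $\nabla f\ne0$ on $S^1$.

(6.3) For some $\nu_0>0$, the eigenvalues of $-\nabla^2f$ are at least $\nu_0$ at all points within distance $\gamma$ of $S^1$.

Neither linear independence of the active constraint gradients nor strict complementarity is required. Mifflin's exponential bound does not use (6.3), and it needs derivative bounds only on $S^1$.

Let $f^*$ be the optimal value and $r_k=f^*-f(x^k)$. By Theorem 3.8, Corollary 3.9 and Lemma 3.5 of [13], there is a constant $c\in(0,1)$ such that every admissible sequence of centers satisfies

$$c\,r_{k-1}\le r_k\le(1-c)\,r_{k-1},\qquad g_i(x^k)\ge c\,r_{k-1}\quad(i=1,\dots,m).\tag{6.4}$$

By (5.84)–(5.86) of [13], $c$ may be taken to depend only on $m$, $\beta$, $\varepsilon\gamma$, $\min_ig_i(x^0)/r_0$ and $\min_{S^1}\|\nabla f\|/\Delta$. The constants in (6.1)–(6.4), together with $r_0$, are regarded as known.

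Fix $k$ and choose $\delta$ with

$$\tfrac12c^3r_{k-1}\le\delta\le\tfrac12c\,r_{k-1}.\tag{6.5}$$

For $k\ge2$, the computable value $\delta=\frac12c^2\big(f(x^{k-1})-f(x^{k-2})\big)$ qualifies by (6.4). Extend the logarithm by

$$\psi(z)=\begin{cases}\ln z&\text{for }z\ge\delta,\\ \ln\delta+2z/\delta-1-e^{z/\delta-1}&\text{for }z<\delta.\end{cases}$$

This function is twice continuously differentiable, with $0<\psi'\le2/\delta$ and $-1/\delta^2\le\psi''<0$. Put $g_0=f-f(x^{k-1})$, $\beta_0=1$, $\beta_i=\beta$ for $i\ge1$, and

$$F(x)=-\sum_{i=0}^m\beta_i\,\psi(g_i(x)).\tag{6.6}$$

Then $F=-d^k$ wherever all of $g_0,\dots,g_m$ are at least $\delta$. Let $\tilde x$ maximize $d^k$; it exists by Lemmas 2.1 and 2.2 of [13].

**Lemma 6.1:** The function (6.6) satisfies (2.1) with the following bounds at indices $i\le n$:

$$\ell_i=(1+\beta m)\Big(\frac{2\mu}\delta+\frac{\Delta^2}{\delta^2}\Big)\quad(i\le m+1),\qquad\ell_i=(1+\beta m)\frac{2\mu}\delta\quad(i\ge m+2).$$

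It satisfies (3.1) and (5.1) with $z_0=x^{k-1}$, $x^*=\tilde x$, $D=\gamma$ and $\nu=c^3\nu_0/(2\delta)$. Every point within distance $\zeta=\min\{\delta/\Delta,\ \varepsilon/\ell_1\}$ of $\tilde x$ is an admissible choice of $x^k$.

**Proof:** Differentiation gives

$$\nabla^2F=\sum_{i=0}^m\beta_i\psi'(g_i)(-\nabla^2g_i)+\sum_{i=0}^m\beta_i|\psi''(g_i)|\,\nabla g_i\nabla g_i^T.$$

Both sums are positive semidefinite, and the second has rank at most $m+1$. The eigenvalue bounds follow.

The point $\tilde x$ is itself an admissible $x^k$. Hence (6.4) and (6.5) give $g_i(\tilde x)\ge2\delta$ for $i=0,\dots,m$, and $g_0(\tilde x)\le r_{k-1}$. In particular $\nabla F(\tilde x)=-\nabla d^k(\tilde x)=0$, so $\tilde x$ minimizes $F$. Both $\tilde x$ and $x^{k-1}$ lie in $S^1$, which gives (3.1).

For $\|x-\tilde x\|\le\gamma$, concavity of $\psi$ gives the first inequality below. Concavity of the $g_i$, (6.3) and $\nabla d^k(\tilde x)=0$ give the second, and (6.5) gives the third:

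$$F(x)-F(\tilde x)\ge\sum_{i=0}^m\beta_i\frac{g_i(\tilde x)-g_i(x)}{g_i(\tilde x)}\ge\frac{\nu_0\|x-\tilde x\|^2}{2g_0(\tilde x)}\ge\frac\nu2\|x-\tilde x\|^2.$$

Finally, if $\|x-\tilde x\|\le\zeta$, then $g_i(x)\ge\delta$ for all $i$. Thus $x$ lies in the domain of $d^k$, and $\|\nabla d^k(x)\|=\|\nabla F(x)\|\le\ell_1\zeta\le\varepsilon$. ||

The bound on $\ell_{m+2}/\nu$ does not depend on $\delta$. The growing condition number therefore enters only through logarithms.

**Theorem 6.2:** Under (6.1)–(6.3), the center $x^k$ can be found from $x^{k-1}$ with at most

$$C_1\,(m+2)\sqrt{\frac{(1+\beta m)\mu}{c^3\nu_0}}\ k^3$$

evaluations of the function (6.6) and its gradient. A feasible point with $f^*-f\le t$ is found with at most $C_2\ln^4(2+r_0/t)$ evaluations in all. The constants $C_1$ and $C_2$ depend only on $m,\beta,\varepsilon,\gamma,\Delta,\mu,\nu_0,c$ and $r_0$.

**Proof:** Apply Corollary 5.1 with the data of Lemma 6.1. The term $i=m+2$ gives

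$$K_\nu\le(m+2)\sqrt{1+\frac{4(1+\beta m)\mu}{c^3\nu_0}},$$

and the fraction under the root is at least $1$ because $\mu\ge\nu_0$. By (6.4) and (6.5), $\delta\ge c^{k+2}r_0/2$. Hence $\ln(2+\ell_1/\nu)$ and $\ln(2+\gamma/\zeta)$ are at most constant multiples of $k$. This proves the first statement.

By (6.4), $r_k\le t$ once $k\ge c^{-1}\ln(r_0/t)$. Summation over $k$ proves the second. ||

The centers in Theorem 6.2 are strictly feasible, but the subroutine may evaluate (6.6) at infeasible points. It uses only the values and gradients of that single function. Methods which use the separate constraint gradients are already known to be fast on strongly concave programs [16].

The lower bounds of Section 4 concern the whole class (1.2). Whether the factor $m$ in $K_\nu$ is needed for the particular functions (6.6) is not decided here.
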